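# The Stable Race: Optimal LLM Watermarking under a Fixed-Key Diversity Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed watermark uses one key for every answer, but distortion-freeness only constrains the average over keys. We determine how much detection is possible when the fixed key must also preserve the model's ability to solve tasks by repeated sampling. A watermark has *coverage exponent* $\gamma$ if every task of success probability $a$ keeps probability about $a^\gamma$ under a typical key. We present the *stable race*, which replaces the Gaussian copula of TextSeal2 by positive stable variables. It has coverage exponent $\gamma$, uniformly over models, answer lengths and tasks, and needs no post-logits optimization. Among watermarks that hash a window of preceding tokens, it gives exactly the largest evidence at every next-token distribution. It extracts all but $O(1/(\gamma-1))$ nats of each token's entropy, whereas the copula with the same exponent extracts at most a fraction $1-1/\gamma$. Among all watermarks, the best miss rate on a model $P$ is $(\sum_x P(x)^\gamma)^{1+o(1)}$, and the stable race attains it. When the detector has no access to the model, the stable race remains optimal up to a universal constant, at every entropy level.

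## 1 Introduction

A distortion-free watermark couples each token to pseudo-random values derived from a secret key, so that the text follows the model when the key is random. Users see only one key. They regenerate answers, take the best of several, or sample until a test passes, and these uses depend on the law of the text *given* the key. Under Gumbel-max sampling, that law is a point mass.

Recent schemes restore diversity by limiting the entropy that the key removes. textGrain (Li et al., 2026) meets an entropy budget by solving an optimal-transport problem at each token. TextSeal2 (Sander et al., 2026b) blends keyed and fresh Gaussians, proves that detection evidence is at most the entropy removed, and finds numerically that its coupling is close to the best one at equal entropy. Two questions remain. What does a fixed key do to the model's behaviour on whole answers? And which watermark is the most detectable for a given guarantee on that behaviour?

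An entropy budget does not answer the first question. A watermark can remove 1% of the entropy and still, for a positive fraction of keys, make the correct answer impossible (Proposition 2). We therefore measure diversity by the number of attempts that a task needs, in the worst case over tasks. With this measure the second question has an exact answer, and the optimal sampler is an exponential race.

**Table 1.** Guarantee and evidence per token, with $\alpha=1/\gamma$ and $H$ the next-token entropy. Evidence is the expected log-likelihood ratio, and $I_\alpha$ is defined in (4).

| Method | Coverage exponent | Evidence at exponent $\gamma$ |
|---|---|---|
| Gumbel-max, TextSeal's coin flip | $\infty$ | – |
| An entropy budget alone | can be $\infty$ | – |
| Gaussian copula (AutoMark, TextSeal2) | $1/(1-\rho^2)$ | at most $(1-\alpha)H$ |
| Any windowed watermark | at most $\gamma$ | at most $I_\alpha$ |
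| **Stable race** | $\gamma$ | $I_\alpha\ \ge\ H-\frac{\pi^2}{6}\frac{\alpha}{1-\alpha}$ |

We make three contributions (Table 1):

- **A fixed-key guarantee** (Section 3.2). Under the stable race, the expected logarithm of the number of attempts needed for any task grows by a factor of at most $\gamma$. Every positive semidefinite similarity between answers is also controlled. Neither bound depends on the model or on the length of the answer.
- **The exact frontier** (Section 3.3). No windowed watermark with the same exponent has more evidence at any next-token distribution. No watermark of any kind has a better miss-rate exponent.
- **Detection without the model** (Section 3.4). For every symmetric prior on next-token distributions, the stable race is within a universal factor of the best watermark designed for that prior. At high entropy, a plain sum test attains a fraction $1-o(1)$ of the frontier.

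## 2 Background & Related work

**Models and watermarks.** A model $P$ generates answers of bounded, but arbitrary, length. Its next-token laws $\vec p$ have finite support in a countably infinite vocabulary. A *task* is a set $A$ of answers, such as the programs that pass a test. A *watermark* assigns to each model and random key $K$ a law $P_K$ on answers, with $\mathbb E P_K=P$. Logarithms are natural.

**Windowed watermarks.** The key assigns i.i.d. values $R_{\mathbf w}$ to the windows $\mathbf w$ of $k\ge1$ preceding tokens; this is the ideal-PRF model. At a new window, the token is drawn from a law $\tilde p=\tilde p(\vec p,R_{\mathbf w})$ with $\mathbb E\tilde p=\vec p$. At a window already seen in the answer, it is drawn from $\vec p$. The class covers Gumbel-max (Aaronson and Kirchner, 2023), SynthID-Text (Dathathri et al., 2024), TextSeal (Sander et al., 2026a), TextSeal2 and textGrain. Our converses do not use the rule for repeated windows.

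The *evidence* at $\vec p$ is
$$\Delta(\vec p)=I(R;X)=\sum_v\mathbb E\big[\tilde p_v\ln(\tilde p_v/p_v)\big].$$
It is the expected log-likelihood ratio of a detector that knows $\vec p$, called watermark strength by He et al. (2026). It also equals the entropy removed.

**Races and the Gaussian copula.** If the lane lengths $E_v$ are i.i.d. $\mathrm{Exp}(1)$, then $\arg\min_v E_v/p_v$ has law $\vec p$. AutoMark (Gloaguen et al., 2026) and TextSeal2 take $E_v=-\ln\Phi(Z_v)$ with $Z_v=\rho G_v+\sqrt{1-\rho^2}\,\eta_v$. The standard Gaussians $G_v$ are keyed and the $\eta_v$ are fresh.

**Earlier trade-offs.** GumbelSoft (Fu et al., 2024) softens the Gumbel race and gives up exact distortion-freeness. HeavyWater (Tsur et al., 2025) couples tokens to heavy-tailed scores by optimal transport. Wu et al. (2024) study the bias caused by key reuse, and Kim et al. (2026) impose divergence constraints for each key. Gilani et al. (2026) and Lattimore (2026) study model-free limits under random next-token laws, without a diversity constraint. Undetectable watermarks (Christ et al., 2024) preserve everything that an efficient user can observe, but they seed the key with long stretches of text and are not windowed.

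**Stable laws and reverse hypercontractivity.** Writing an exponential variable in terms of a stable one is classical (Shanbhag and Sreehari, 1977). It underlies frailty copulas (Hougaard, 1986) and the nested logit (Cardell, 1997). Normalized stable weights go back to Lamperti (1958), and (2) below is a form of the Markov–Krein identity (Vershik et al., 2004). Theorem 1 is a reverse hypercontractive inequality in the sense of Borell (1982) and Mossel et al. (2013), and we tensorize it in their way. The passage from sets to functions in Theorem 2 follows the idea of Ahlswede and Gács (1976). To our knowledge, the use of this race as a watermark, its fixed-key guarantee and its optimality are new.

## 3 The stable race

Throughout, $\alpha\in(0,1)$, $\gamma=1/\alpha$ and $\varepsilon=1-\alpha$.

### 3.1 Stable lane lengths

Let $S$ be positive $\alpha$-stable, so that $\mathbb Ee^{-\lambda S}=e^{-\lambda^\alpha}$. At each window, the key supplies independent copies $S_v$, one per token. Each is computed from two uniforms (Kanter, 1975). The sampler draws fresh $\xi_v\sim\mathrm{Exp}(1)$ and emits
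$$X=\arg\min_v\frac{E_v}{p_v},\qquad E_v=\Big(\frac{\xi_v}{S_v}\Big)^{\alpha}.\tag{1}$$
For $\alpha=1/2$ this is $E_v=|G_v|\sqrt{2\xi_v}$, with $G_v$ a keyed standard Gaussian.

**Lemma 1 (One stable race).** *The $E_v$ are i.i.d. $\mathrm{Exp}(1)$, so the race is distortion-free. Given the key, $X$ has law $\tilde p_v=p_v^\gamma S_v/T$, where $T=\sum_v p_v^\gamma S_v$ has the law of $S$. For every $f\ge0$,*
$$\mathbb E\ln\sum_v\tilde p_vf_v=\gamma\ln\sum_vp_vf_v^\alpha.\tag{2}$$

The lane lengths do not depend on the logits, so the post-logits work is that of TextSeal2. Its other mechanisms also carry over. Any $M$ keys merge into the single stable value $M^{-\gamma}\sum_jS_v^{(j)}$. Its residual race needs only i.i.d. exponential lanes, so it remains exact and keeps the acceptance of block verification.

### 3.2 What a fixed key preserves

Under key $K$, a task needs $1/P_K(A)$ attempts on average, against $1/P(A)$ without a watermark.

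**Definition (Coverage exponent).** A watermark has coverage exponent at most $\gamma$ if, for every $\eta>0$, there is $a_0>0$ such that every model and every task with $P(A)\le a_0$ satisfy
$$\Pr_K\big[P_K(A)\ge P(A)^{\gamma+\eta}\big]\ge\tfrac12 .$$

The definition asks only for rare tasks and half of the keys, which makes the converses stronger. The stable race gives more than it asks.

**Theorem 1 (Fixed-key guarantee).** *Use the stable race with any model and any window length. For every $f\ge0$ on answers and $0<s<\alpha$,*
$$\mathbb E_K\Big[\big(\mathbb E[f(X)\mid K]\big)^{-s}\Big]\le\big(\mathbb E f(X)^{\alpha-s}\big)^{-s/(\alpha-s)}.\tag{3}$$
*In particular:*

*(i) Every task with $P(A)=a>0$ satisfies $\mathbb E_K\ln P_K(A)\ge\gamma\ln a$. Moreover, $\Pr_K[P_K(A)<a^{\gamma+\eta}]\le a^{\alpha^2\eta^2/6}$ for $0<\eta\le\gamma$.*

*(ii) Let $X,X'$ be two answers under the same key, and let $Y\sim P$ be independent of them. Every positive semidefinite similarity $\kappa$ satisfies*
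$$\mathbb E\,\kappa(X,X')\le\alpha\,\mathbb E\,\kappa(X,Y)+(1-\alpha)\,\mathbb E\,\kappa(X,X).$$

Part (i) controls pass@$m$ and shows that the coverage exponent is at most $\gamma$. Part (ii) covers $n$-gram inner products, cosine similarity of embeddings and agreement of final answers. It says that on such metrics the watermark does no worse than repeating an answer with probability $1-\alpha$.

### 3.3 The exact frontier

Define
$$b_t(p)=\ln(p+t)-\gamma\ln\big(p(1+t)^\alpha+(1-p)t^\alpha\big),\qquad I_\alpha(\vec p)=\sum_v\int_0^\infty b_t(p_v)\,dt.\tag{4}$$

**Theorem 2 (Optimal evidence).** *Every windowed watermark with coverage exponent at most $\gamma$ satisfies $\Delta(\vec p)\le I_\alpha(\vec p)$ for every $\vec p$. The stable race attains equality for every $\vec p$. Any watermark attaining equality gives each $\tilde p_v$ the same law as the stable race does. Moreover,*
$$H(\vec p)-I_\alpha(\vec p)\le\sum_{j\ge1}\frac{\alpha}{j(j-\alpha)}\le\frac{\pi^2}{6}\cdot\frac{\alpha}{1-\alpha}.\tag{5}$$

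The proof has two steps. A large-deviation argument shows that the coverage guarantee forces (2) to hold as an inequality. Evidence is then written as a positive mixture of these constraints, all of which the stable race meets with equality.

By (5), the guarantee costs a bounded number of nats per token, however large the entropy is. Evidence remains at most the entropy removed, as TextSeal2 proves. But nearly all the entropy of a high-entropy token can be removed with $\gamma$ close to 1.

The next result allows any watermark, including those with memory, lookahead or a nonce. A detector has *level* $\varphi$ if it flags each fixed text with probability at most $\varphi$ over the key. It may know the model. Its *miss rate* is the probability that it does not flag a watermarked answer.

**Theorem 3 (Optimal miss rate).** *Fix $\varphi\in(0,1/2)$.*

*(i) Take any watermark with coverage exponent at most $\gamma$, and any $\eta>0$. If $\max_xP(x)\le a_0(\eta)$, every level-$\varphi$ detector has miss rate at least $(\frac12-\varphi)\sum_xP(x)^{\gamma+\eta}$.*

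*(ii) Suppose that no answer repeats a window, as when the window is the whole prefix, and that $\max_x P(x)<1$. The stable race has a level-$\varphi$ detector with miss rate at most*
$$\sum_{x:\,P(x)>0}P(x)^\gamma\exp\Big(2\gamma\sqrt{\ln\tfrac1{P(x)}\,\ln\tfrac1\varphi}\Big).$$

*As $\max_xP(x)\to0$, the optimal miss rate is therefore $\big(\sum_xP(x)^\gamma\big)^{1+o(1)}$, and the stable race attains it.*

### 3.4 Detection without the model

A practical detector reads only the keyed value $S_x$ of each observed token. For $0<t<1$, it can sum the scores
$$\sigma_t(S_x)=\alpha t\ln S_x-\ln\frac{\Gamma(1-t)}{\Gamma(1-\alpha t)}$$
over distinct (window, token) pairs. On text independent of the key, the $e^{\sigma_t}$ are independent with mean 1. The exponential of minus the sum is therefore a valid p-value.

Now let $\vec p$ be drawn from a prior $\Pi$, independently of the key, and hidden from the detector. The *model-free evidence* of a watermark is $I(R;X)$ in this experiment. It is at most $\mathbb E_\Pi\Delta(\vec p)$. We call $\Pi$ *symmetric* if it is supported on a finite set of tokens and is invariant under their permutations, so that token identities tell the detector nothing.

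**Theorem 4 (Model-free optimality).** *In the statements below, $X$ is drawn by the stable race.*

*(i) There is a universal constant $C$ with the following property. For every $\alpha$ and every symmetric $\Pi$, every windowed watermark with coverage exponent at most $\gamma$ has model-free evidence at most $C\cdot\mathrm{KL}(S_X\,\|\,S)$.*

*(ii) For every $\alpha$ and every $\Pi$ with finite mean entropy $\bar H$,*
$$\sup_{0<t<1}\mathbb E\,\sigma_t(S_X)\ \ge\ \frac{\sqrt{1+6\bar H/\pi^2}-1}{\sqrt{1+6\bar H/\pi^2}+1}\ \mathbb E_\Pi I_\alpha(\vec p).$$

Here $\mathrm{KL}(S_X\|S)$ is the divergence between the two laws, which is the mean of the best score that reads only $S_X$. In (i), the competitor may design its key and its sampler for $\Pi$, while the stable race adapts only its score. The bound holds even when almost all tokens are nearly forced. In (ii), the fraction tends to 1 as $\bar H\to\infty$, uniformly in $\alpha$.

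## 4 Comparison with existing watermarks

**Optimal transport in closed form.** textGrain runs Sinkhorn iterations to maximize a mean score at a given entropy budget. For stable keys and the score $\ln S$, that problem needs no iteration.

**Proposition 1 (Exact entropic transport).** *Among all couplings of $(S_v)_v$ with a token of law $\vec p$ that remove at most $I_\alpha(\vec p)$ nats, the stable race maximizes $\mathbb E\ln S_X$.*

**Coverage of earlier schemes.** The converse behind Theorem 2 also lets us compute their exponents.

**Proposition 2 (Coin flips, budgets and copulas).**

*(i) Gumbel-max and TextSeal's coin flip have infinite coverage exponent.*

*(ii) For every $\beta\in(0,1)$, some windowed watermark removes exactly $\beta H(\vec p)$ at every $\vec p$ and has infinite coverage exponent.*

*(iii) The Gaussian copula with $0<\rho<1$ has coverage exponent exactly $1/(1-\rho^2)$, and $\Delta(\vec p)\le\rho^2H(\vec p)$.*

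At equal exponent and high entropy, the stable race thus has at least $(1-o(1))\,\gamma/(\gamma-1)$ times the copula's evidence.

**Numbers.** At $\gamma=2$, the sum in (5) is $2\ln2$. The stable race yields $1-\ln2\approx0.31$ nats on two equiprobable tokens, where $\tilde p_v$ has the arcsine law. It yields at least $2.77$ nats on 64 equiprobable tokens. The copula with $\rho=0.7$ has exponent $1.96$. By the entropy fractions reported by Sander et al. (2026b), it yields $0.19$ and $1.47$ nats.

## 5 Conclusion

When diversity is measured by the attempts that a task needs under the deployed key, its trade-off with detection can be solved exactly. One closed-form race is optimal at every next-token distribution. It has the best miss-rate exponent among all watermarks, and it is optimal up to a constant for model-free detectors.

**Limitations.** We assume an ideal PRF and report no experiments. The coverage exponent is a worst-case measure over tasks chosen independently of the key; on a particular task, another watermark with the same exponent may lose less. It also counts tasks too rare for an efficient user to solve, which undetectable watermarks need not preserve. The converse in Theorem 2 uses an unlimited supply of distinct windows. We have not optimized the constant in Theorem 4(i).

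Theorem 1 covers ordinary decoding, and any speculative decoder that leaves $P_K$ unchanged. We do not prove it for the residual race, which reads the same keyed values twice.

## References

- S. Aaronson and H. Kirchner. Watermarking GPT outputs. Talk, 2023.
- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 1997.
- M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. *COLT*, 2024.
- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
- J. Fu et al. GumbelSoft: Diversified language model watermarking via the GumbelMax-trick. *ACL*, 2024.
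- A. Gilani et al. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.
- T. Gloaguen et al. AutoMark, 2026. As described by Sander et al. (2026b).
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.
- P. Hougaard. A class of multivariate failure time distributions. *Biometrika*, 1986.
- M. Kanter. Stable densities under change of scale and total variation inequalities. *Ann. Probab.*, 1975.
- B. D. Kim et al. SimpleMark: Fast multi-bit text watermarking under f-divergence constraints. arXiv:2610.05712, 2026.
- J. Lamperti. An occupation time theorem for a class of stochastic processes. *Trans. AMS*, 1958.
- T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
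- Li et al. textGrain: Entropy-calibrated watermarking for language model text. arXiv:2612.12290, 2026.
- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *GAFA*, 2013.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- T. Sander et al. TextSeal: A localized LLM watermark for provenance & distillation protection. 2026a.
- T. Sander, P. Fernandez et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026b.
- D. N. Shanbhag and M. Sreehari. On certain self-decomposable distributions. *Z. Wahrsch. Verw. Gebiete*, 1977.
- D. Tsur et al. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. 2025.
- A. Vershik, M. Yor and N. Tsilevich. On the Markov–Krein identity and quasi-invariance of the gamma process. *J. Math. Sci.*, 2004.
- Y. Wu et al. Distortion-free watermarks are not truly distortion-free under watermark key collisions. 2024.

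## Appendix A: Proofs

This appendix proves all results except Theorem 4. We write $\langle\tilde p,f\rangle=\sum_v\tilde p_vf_v$, and $\|F\|_r=(\mathbb EF^r)^{1/r}$ for $r\ne0$. Tokens with $p_v=0$ are ignored. We use the moments $\mathbb ES^\theta=\Gamma(1-\gamma\theta)/\Gamma(1-\theta)$ for $\theta<\alpha$, which imply $\mathbb E|\ln S|<\infty$. We also use the identity
$$y^s=c_s\int_0^\infty t^{-s-1}\ln(1+ty)\,dt,\qquad c_s=\frac{s\sin\pi s}{\pi},\qquad 0<s<1,\ y\ge0.\tag{6}$$

### A.1 One race

*Proof of Lemma 1.* We have $\Pr(E_v>t)=\mathbb Ee^{-t^\gamma S_v}=e^{-t}$, and distinct tokens use independent variables. Raising (1) to the power $\gamma$ shows that $X$ minimizes $\xi_v/(p_v^\gamma S_v)$. Given the key, this is an exponential race with speeds $p_v^\gamma S_v$, which gives $\tilde p$.

By Laplace transforms, $\sum_va_vS_v$ has the law of $(\sum_va_v^\alpha)^\gamma S$ for $a_v\ge0$. Apply this to the numerator and the denominator of $\langle\tilde p,f\rangle=\sum_vp_v^\gamma f_vS_v/T$. Taking expected logarithms gives (2). ∎

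### A.2 The fixed-key guarantee

**Lemma 2 (Negative moments).** *Let $0<s<\alpha$ and $r=\alpha-s$. For one stable race and $f\ge0$, $\ \|\langle\tilde p,f\rangle\|_{-s}\ge(\sum_vp_vf_v^r)^{1/r}$.*

*Proof.* Write $\mathbb E_p$ for the mean over $v\sim\vec p$. The case $f=0$ is trivial, so normalize $\mathbb E_pf^\alpha=1$.

*Step 1: an integral formula.* By (2), $\mathbb E\ln(1+t/\langle\tilde p,f\rangle)=\gamma\ln\mathbb E_p(f+t)^\alpha$. Apply (6) with $y=1/\langle\tilde p,f\rangle$, subtract (6) with $y=1$, and use $\ln x\le x-1$:
$$\mathbb E\langle\tilde p,f\rangle^{-s}-1=\gamma c_s\int_0^\infty t^{-s-1}\ln\mathbb E_p\Big(\frac{f+t}{1+t}\Big)^\alpha dt\ \le\ \mathbb E_p\,h(f^\alpha),$$
where
$$h(g)=\gamma c_s\int_0^\infty t^{-s-1}\Big[\Big(\frac{g^\gamma+t}{1+t}\Big)^\alpha-g\Big]dt .$$
The bracket is bounded in $t$ and is $O(t^\alpha)$ at $0$, locally uniformly in $g$. Hence $h$ is finite and continuous on $[0,\infty)$, with $h(1)=0$.

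*Step 2: a concave function.* For $g>0$ and $u=t/g^\gamma$,
$$\partial_g^2(g^\gamma+t)^\alpha=\varepsilon\gamma\,g^{-1}u(1+u)^{\alpha-2}.$$
Bounding $(1+t)^{-\alpha}$ by 1 and changing variables to $u$ gives
$$h''(g)\le\gamma^2c_s\,\varepsilon\,g^{-1-\gamma s}\int_0^\infty u^{-s}(1+u)^{\alpha-2}du=\gamma^2c_s\,g^{-1-\gamma s}\,\frac{\Gamma(1-s)\Gamma(\varepsilon+s)}{\Gamma(\varepsilon)}.$$
Since $\Gamma$ is log-convex, $\Gamma(\varepsilon+s)/\Gamma(\varepsilon)\le\Gamma(1+s)$. Also $c_s\Gamma(1-s)\Gamma(1+s)=s^2$. So $h''(g)\le\gamma^2s^2g^{-1-\gamma s}$. This bound is minus the second derivative of $(s/r)g^{\gamma r}$, so $h(g)+(s/r)g^{\gamma r}$ is concave.

*Step 3: Jensen's inequality.* Since $\mathbb E_pf^\alpha=1$, we get $\mathbb E_ph(f^\alpha)\le(s/r)(1-\mathbb E_pf^r)$. Therefore
$$\mathbb E\langle\tilde p,f\rangle^{-s}\le1+\tfrac sr(1-\mathbb E_pf^r)\le(\mathbb E_pf^r)^{-s/r},$$
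by convexity of $x\mapsto x^{-s/r}$. ∎

*Proof of Theorem 1.* Let $r=\alpha-s$. By adding a constant to $f$ and letting it decrease to 0, we may assume $f>0$. For a prefix $u$ of positive probability, set
$$F_u=\mathbb E[f(X)\mid u,K],\qquad n_u=\big(\mathbb E_P[f^r\mid u]\big)^{1/r}.$$
We show $\|F_u\|_{-s}\ge n_u$ by backward induction. Equality holds at complete answers.

Suppose that the window at $u$ is new. Then $F_u=\sum_v\tilde p_vF_{uv}$. That window is never keyed again in the answer, so the family $(F_{uv})_v$ is independent of $\tilde p$. The reverse Minkowski inequality states that $\|\cdot\|_{-s}$ is superadditive on positive variables. Applying it given $\tilde p$, then the induction hypothesis and Lemma 2, gives
$$\|F_u\|_{-s}\ge\Big\|\sum_v\tilde p_vn_{uv}\Big\|_{-s}\ge\Big(\sum_vp_vn_{uv}^r\Big)^{1/r}=n_u .$$
At a repeated window, $\tilde p=\vec p$ and the second inequality is Jensen's. The empty prefix gives (3).

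*(i)* For $F=\mathbb E[f\mid K]$, Jensen's inequality gives $\mathbb E\ln F\ge\ln\|F\|_{-s}$. Letting $s\to0$ in (3) yields
$$\mathbb E\ln F\ge\gamma\ln\mathbb Ef^\alpha.\tag{7}$$
Take $f=\mathbf 1_A$ for the first claim. For the second, Markov's inequality and (3) bound the probability by $a^{s(\gamma+\eta-1/(\alpha-s))}$. With $s=\alpha^2\eta/4\le\alpha/4$, we have $1/(\alpha-s)-\gamma\le\eta/3$. The exponent is then at least $2s\eta/3=\alpha^2\eta^2/6$.

*(ii)* Apply (7) to $1+\tau f$, with $f$ real-valued and centred. Comparing the terms of order $\tau^2$ gives $\operatorname{Var}\mathbb E[f\mid K]\le\varepsilon\operatorname{Var}f$. Hence, for every real $f$,
$$\mathbb Ef(X)f(X')\le\alpha(\mathbb Ef)^2+\varepsilon\,\mathbb Ef^2.$$
On the finite set of possible answers, $\kappa(x,y)=\sum_if_i(x)f_i(y)$ for some functions $f_i$. Sum over $i$. ∎

### A.3 The frontier

**Lemma 3 (From tasks to one token).** *If a windowed watermark has coverage exponent at most $\gamma$, then for every $\vec p$ and $f>0$,*
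$$\mathbb E\ln\langle\tilde p,f\rangle\ge\gamma\ln\sum_vp_vf_v^\alpha.\tag{8}$$

*Proof.* Assume that $f$ is not constant on the support of $\vec p$; otherwise both sides agree. Consider the model that, for $i=1,\dots,n$, emits $k$ deterministic filler tokens and then a token $x_i\sim\vec p$. All fillers are distinct and lie outside the support of $\vec p$. The window before $x_i$ is then fixed and new. Given the key, the $x_i$ are independent with laws $\tilde p^{(i)}$, and these laws are i.i.d. over keys.

Let $\nu_v\propto p_vf_v^\alpha$ and $m=\sum_v\nu_v\ln f_v$. Take the task $A_n=\{\sum_i\ln f_{x_i}\ge nm\}$. By Cramér's theorem, $P(A_n)=e^{-nD+o(n)}$, where
$$D=\mathrm{KL}(\nu\|\vec p)=\alpha m-\ln\sum_vp_vf_v^\alpha>0.$$
Markov's inequality gives $P_K(A_n)\le e^{-nm}\prod_i\langle\tilde p^{(i)},f\rangle$. By the law of large numbers, with probability tending to 1,
$$\tfrac1n\ln P_K(A_n)\le-m+\mathbb E\ln\langle\tilde p,f\rangle+o(1).$$
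The coverage assumption makes the left side at least $-(\gamma+\eta)D-o(1)$ with probability at least $1/2$. Letting $n\to\infty$ and then $\eta\to0$ gives $\mathbb E\ln\langle\tilde p,f\rangle\ge m-\gamma D$, which is (8). ∎

By (2) and Lemma 3, the exponent of the stable race is exactly $\gamma$: for nonconstant $f$, the right side of (8) strictly increases with $\alpha$.

*Proof of Theorem 2.* Let $d_t(x,p)=z-\ln(1+z)\ge0$, where $z=(x-p)/(p+t)$. Apply (8) with $f=t+\mathbf 1_v$ and use $\mathbb E\tilde p_v=p_v$. This gives
$$\mathbb E\,d_t(\tilde p_v,p_v)\le b_t(p_v)\qquad\text{for all }t>0,\tag{9}$$
with equality for the stable race by (2). Next,
$$x\ln(x/p)-x+p=\int_0^\infty d_t(x,p)\,dt.\tag{10}$$
Indeed, both sides vanish to first order at $x=p$ and have second derivative $1/x$. The case $x=0$ follows by monotone convergence.

Take expectations in (10), sum over $v$ and use (9). We obtain $\Delta(\vec p)\le I_\alpha(\vec p)$, with equality for the stable race.

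If equality holds, then by continuity (9) is an equality for all $t$ and $v$. The expansion of $\mathbb E\ln(1+\tilde p_v/t)$ in powers of $1/t$ determines all moments of the bounded variable $\tilde p_v$, and hence its law.

For (5), apply (10) to a Bernoulli($p$) variable:
$$p\ln(1/p)=\int_0^\infty\big[\ln(1+p/t)-p\ln(1+1/t)\big]dt.$$
With $w=(1+1/t)^\alpha-1$, we have $b_t(p)=\ln(1+p/t)-\gamma\ln(1+pw)$. Using $\ln(1+pw)\le pw$ and summing over tokens,
$$H-I_\alpha\le\int_0^\infty\big[\gamma w-\ln(1+1/t)\big]dt=\int_0^\infty\frac{e^{\alpha y}-1}{e^y-1}\,dy=\sum_{j\ge1}\frac{\alpha}{j(j-\alpha)}.$$
The first equality substitutes $y=\ln(1+1/t)$ and integrates by parts. Finally, $j-\alpha\ge j(1-\alpha)$. ∎

### A.4 The miss rate

**Lemma 4 (Positive moments).** *For the stable race and $s>0$, $\ \mathbb E\tilde p_v^{\,s}\le p_v^{s/(\alpha+s)}$.*

*Proof.* For $s\ge1$, use $\mathbb E\tilde p_v^{\,s}\le p_v$. Let $s<1$ and $p=p_v$. By (6) and (2),
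$$F(p):=\mathbb E\tilde p_v^{\,s}=\gamma c_s\int_0^\infty t^{-s-1}\ln\big(1+p((1+t)^\alpha-1)\big)dt,\qquad F(1)=1.$$
Integrate by parts and substitute $t=t(z)=(1+e^z)^\gamma-1$:
$$F(e^x)=\frac{\gamma c_s}{s}\int_{\mathbb R}t(z)^{-s}\,\frac{e^{x+z}}{1+e^{x+z}}\,dz .$$
With $q=1/(1+e^z)$, we have $(\ln t)'(z)=\gamma(1-q)/(1-q^\gamma)$. This increases with $z$, because $q^\gamma$ is convex. The integrand is therefore log-concave in $(x,z)$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $\ln F(e^x)$ is concave, and $F(p)\le p^{F'(1)}$. Finally,
$$F'(1)=\gamma c_s\int_0^\infty t^{-s-1}\big(1-(1+t)^{-\alpha}\big)dt=\frac{s}{\alpha+s}\cdot\frac{\Gamma(1+\alpha+s)}{\Gamma(1+\alpha)\Gamma(1+s)}\ge\frac s{\alpha+s},$$
by log-convexity of $\Gamma$. ∎

*Proof of Theorem 3.* *(i)* Apply the definition of coverage to $A=\{x\}$. With probability at least $\frac12-\varphi$, the text $x$ is not flagged and $P_K(x)\ge P(x)^{\gamma+\eta}$. Sum $\mathbb E[P_K(x)\mathbf 1\{x\text{ not flagged}\}]$ over $x$.

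*(ii)* Fix $x$ with $P(x)>0$, and let $\ell=\ln(1/P(x))$ and $L=\ln(1/\varphi)$. Flag $x$ when $P_K(x)>\lambda(x)=\exp(-\gamma\ell+2\gamma\sqrt{\ell L})$. Never flag a text with $P(x)=0$.

The token probabilities along $x$ use distinct windows, so they are independent. Lemma 4 then gives $\mathbb EP_K(x)^s\le e^{-s\ell/(\alpha+s)}$. By Markov's inequality, $x$ is flagged with probability at most
$$\exp\big(\gamma^2s^2\ell-2\gamma s\sqrt{\ell L}\big),$$
which equals $\varphi$ at $\gamma s=\sqrt{L/\ell}$. An unflagged text has $P_K(x)\le\lambda(x)$, so the miss rate is at most $\sum_x\lambda(x)$.

For the last claim, let $\Sigma=\sum_xP(x)^\gamma=\mathbb E\,P(X)^{\gamma-1}$, which tends to 0. Fix $0<\eta<\gamma-1$. The bound in (ii) is eventually at most $\sum_xP(x)^{\gamma-\eta}$. By Jensen's inequality,
$$\sum_xP(x)^{\gamma-\eta}\le\Sigma^{1-\eta/(\gamma-1)},\qquad\sum_xP(x)^{\gamma+\eta}\ge\Sigma^{1+\eta/(\gamma-1)}.$$
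Let $\eta\to0$. ∎

### A.5 Comparisons

*Proof of Proposition 1.* Let $X'$ have conditional law $p'$ given $(S_v)_v$, marginal $\vec p$ and mutual information $\Delta'$. We have
$$\ln(\tilde p_v/p_v)=(\gamma-1)\ln p_v+\ln S_v-\ln T,\qquad\mathbb E\ln T=\mathbb E\ln S.$$
Therefore
$$0\le\mathbb E\,\mathrm{KL}(p'\|\tilde p)=\Delta'+(\gamma-1)H(\vec p)-\big(\mathbb E\ln S_{X'}-\mathbb E\ln S\big).$$
The stable race makes this an equality:
$$\mathbb E\ln S_X-\mathbb E\ln S=I_\alpha(\vec p)+(\gamma-1)H(\vec p).\tag{11}$$
If $\Delta'\le I_\alpha(\vec p)$, the two displays give $\mathbb E\ln S_{X'}\le\mathbb E\ln S_X$. ∎

*Proof of Proposition 2.* Letting $t\to0$ in (8) with $f=t+\mathbf 1_v$ shows that exponent at most $\gamma$ requires
$$\mathbb E\ln\tilde p_v\ge\gamma\ln p_v.\tag{12}$$

*(i)* On two equiprobable tokens, all keys prefer the second with positive probability. Then $\tilde p_1=0$, and (12) fails for every $\gamma$.

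*(ii)* Let the key select each window with probability $\beta$. Use Gumbel-max at selected windows and plain sampling elsewhere. This removes $\beta H(\vec p)$ and violates (12).

*(iii)* Take $\vec p=(\delta,1-\delta)$ and $y=\ln(1/\delta)$. Token 1 wins only if $E_2>y$ or $E_1<\delta y/(1-\delta)$. Each event forces the corresponding $|Z_v|$ to be at least $(1-o(1))\sqrt{2y}$. Given $G$, the $Z_v$ are Gaussian with variance $1-\rho^2$, so $\tilde p_1\le\delta^{(1-o(1))/(1-\rho^2)}$ as $\delta\to0$. Fatou's lemma and (12) give $\gamma\ge1/(1-\rho^2)$.

Conversely, Borell (1982) proves $\|\mathbb E[F(Z)\mid G]\|_{-s}\ge\|F\|_r$ for $F\ge0$ and $r=1-\rho^2(1+s)$. Use this in place of Lemma 2 in the induction of Appendix A.2, and apply Markov's inequality with $s$ small. The exponent is then at most $1/(1-\rho^2)$.

For the evidence, the law of $Z$ given $X=v$ has divergence $\ln(1/p_v)$ from the standard Gaussian. Given $Z$, $G$ is an Ornstein–Uhlenbeck step of correlation $\rho$, independent of $X$. Such a step contracts this divergence by a factor $\rho^2$ (Gross, 1975). Average over $v$. ∎

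## Appendix B: Near-optimality without the model

This appendix proves Theorem 4. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For $0<p\le\frac12$ and $0<u\le\varepsilon$, define
$$M_p(u)=\min\Big\{1,\ \varepsilon\ln\Big(1+\frac{u}{\varepsilon p}\Big)\Big\}.$$
We show that a key event of probability $u$ can shift a token's probability by at most about $pM_p(u)$ in expectation. The stable race achieves this shift for all $p$ and $u$ at once.

### B.1 An upper bound for every watermark

**Lemma 5.** *Let $\tilde p_v$ satisfy (9), with mean $p\le\frac12$.*

*(i) If $\Pr(B)\le u\le\varepsilon$, then $\mathbb E|\tilde p_v-p|\mathbf 1_B\lesssim pM_p(u)$.*

*(ii) Write $\tilde p_v-p=Y_v+Y'_v$, with $Y_v=(\tilde p_v-p)\mathbf 1\{|\tilde p_v-p|>2p\}$. Then $\mathbb E|Y_v|\lesssim pM_p(\varepsilon)$ and $\mathbb E\,Y_v'^2\lesssim p^2M_p(\varepsilon)$.*

*Proof.* Let $t\le1$ and $w=(1+1/t)^\alpha-1\le1/t$. Since $\gamma\ge1$,
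$$b_t(p)\le\ln\frac{1+p/t}{1+pw}\le p\Big(\frac1t-w\Big)=p\Big(1+\frac1t\Big)\Big(1-\Big(1+\frac1t\Big)^{-\varepsilon}\Big)\le\frac{2p}t\min\Big\{1,\varepsilon\ln\Big(1+\frac1t\Big)\Big\}.$$
Also $z-\ln(1+z)\ge\frac14\min\{z^2,|z|\}$ for $z>-1$. With $z=(\tilde p_v-p)/(p+t)$ and $b=b_t(p)$, (9) therefore gives
$$\mathbb E|z|\mathbf 1\{|z|>1\}\le4b,\qquad\mathbb Ez^2\mathbf 1\{|z|\le1\}\le4b.$$
Taking $t=p$ proves (ii).

For (i), suppose first that $u\ge\varepsilon p$, and take $t=\varepsilon p/u\in[p,1]$. Then $M=M_p(u)\ge\varepsilon\ln2$ and $b\le2uM/\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E|\tilde p_v-p|\mathbf 1_B\le2t\big(4b+2\sqrt{ub}\big)\le16pM+4p\sqrt{2\varepsilon M}\lesssim pM.$$
If $u<\varepsilon p$, the left side is at most $u$, and $pM_p(u)\ge u\ln2$. ∎

### B.2 A lower bound for the stable race

Let $m_p(S_v)=\mathbb E[\tilde p_v\mid S_v]$ when $p_v=p$. By stability, this function depends on $\vec p$ only through $p$. It is nondecreasing and has mean $p$. Let $B_u$ be the upper tail event of $S$ with probability $1-e^{-u}\le u$.

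**Lemma 6.** *Let $0<u\le\varepsilon$. Then $\mathbb E(m_p(S)-p)\mathbf 1_{B_u}$ is nonnegative for every $p$, and it is $\gtrsim pM_p(u)$ for $p\le\frac12$.*

*Proof.* Nonnegativity follows from monotonicity. For the bound, realize each stable variable as the sum of the points of a Poisson process with intensity $\nu$. Here $\nu((x,\infty))=cx^{-\alpha}$ and $c=1/\Gamma(\varepsilon)\ge\varepsilon$.

*Step 1: one large point.* Choose $y$ with $cy^{-\alpha}=u$, and let $B$ be the event that $S_v$ has a point above $y$. Then $\Pr(B)=\Pr(B_u)$. Since $m_p$ is nondecreasing, it suffices to bound $\mathbb E(\tilde p_v-p)\mathbf 1_B$ from below.

Let $\tilde p_v^0\le\tilde p_v$ and $T^0\le T$ be the values obtained by deleting the points of $S_v$ above $y$. They are independent of the deleted points, so
$$\mathbb E(\tilde p_v-p)\mathbf 1_B=e^{-u}\,\mathbb E(\tilde p_v-\tilde p_v^0)\mathbf 1_B .$$
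If exactly one point $x$ is deleted, then $\tilde p_v-\tilde p_v^0=(1-\tilde p_v^0)\,p^\gamma x/(p^\gamma x+T^0)$. Keeping only that case and using $u<1$,
$$\mathbb E(\tilde p_v-p)\mathbf 1_B\ge e^{-2}\int_y^\infty\mathbb E\Big[(1-\tilde p_v)\frac{p^\gamma x}{p^\gamma x+T}\Big]\nu(dx).$$

*Step 2: the other points.* The rescaled points that make up $T$ form a Poisson process of intensity $\nu$. Each belongs to token $v$ independently with probability $p$, so $\mathbb E[\tilde p_v\mid T]=p$. Moreover, $e^{-1}=\mathbb Ee^{-T}\le\Pr(T\le2)+e^{-2}$, so $\Pr(T\le2)>1/5$. Substituting $r=cx^{-\alpha}$ and using $c\ge\varepsilon$ gives
$$\mathbb E(\tilde p_v-p)\mathbf 1_B\gtrsim\int_0^u\min\{1,(\varepsilon p/r)^\gamma\}\,dr=p\,\varepsilon\int_0^Q\min\{1,r^{-\gamma}\}\,dr,\qquad Q=\frac u{\varepsilon p}.$$

*Step 3: the integral.* If $Q\le1$, the right side is $p\varepsilon Q\ge pM_p(u)$. If $Q>1$, it equals $p\,[\varepsilon+\alpha(1-Q^{-\varepsilon/\alpha})]$. For $\alpha<\frac12$, this is at least $p/2$. For $\alpha\ge\frac12$, it is $\gtrsim p\,[\varepsilon+\min\{1,\varepsilon\ln Q\}]\ge pM_p(u)$. ∎

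### B.3 Proof of Theorem 4(i)

Let $\psi(y)=(1+y)\ln(1+y)-y$ for $y\ge-1$. Since $\psi''(y)=1/(1+y)$, for $y\ge0$ and $c\ge1$ we have
$$\tfrac14\min\{y,y^2\}\le\psi(y)\le\tfrac12y^2,\qquad\psi(cy)\le c^2\psi(y).$$
Also $\psi(y)\le y^2\le4\psi(|y|)$ for $-1\le y\le0$. Define
$$F(u)=\mathbb E_\Pi\sum_{v:\,0<p_v\le1/2}p_vM_{p_v}(u).$$

*Step 1: the stable race.* The law of $S_X$ has density $L^*(S)=\mathbb E_\Pi\sum_vm_{p_v}(S)$ with respect to that of $S$. Put $W=(L^*-1)_+$. Then $\mathrm{KL}(S_X\|S)=\mathbb E\psi(L^*-1)\ge\mathbb E\psi(W)$. Lemma 6 gives
$$\mathbb EW\mathbf 1_{B_u}\gtrsim F(u),\qquad0<u\le\varepsilon.\tag{13}$$
By Jensen's inequality on $B_\varepsilon$, and because $\psi(y)/y$ increases,
$$\mathbb E\psi(W)\ge\varepsilon\,\psi\big(\mathbb EW\mathbf 1_{B_\varepsilon}/\varepsilon\big)\gtrsim\min\{F(\varepsilon),F(\varepsilon)^2/\varepsilon\}.\tag{14}$$

*Step 2: the competitor.* Let $\Pi$ be supported on $N$ tokens, and set $L_x(R)=N\,\mathbb E_\Pi\tilde p_x(\vec p,R)$. The emitted token is marginally uniform, so
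$$I(R;X)=\frac1N\sum_x\mathbb E\psi(L_x-1).$$
Fix $x$. When $p_x\le\frac12$, split $\tilde p_x-p_x=Y_x+Y'_x$ as in Lemma 5. When $p_x>\frac12$, write $\tilde p_x-p_x=-\sum_{v\ne x}(Y_v+Y'_v)$; all these $v$ have $p_v<\frac12$. Averaging over $\Pi$ and multiplying by $N$ gives $L_x-1=Y+Y'$.

At most one token has probability above $\frac12$. By symmetry, every $g\ge0$ therefore satisfies
$$N\,\mathbb E_\Pi\Big[\mathbf 1\{p_x\le\tfrac12\}\,g(p_x)+\mathbf 1\{p_x>\tfrac12\}\sum_{v\ne x}g(p_v)\Big]\le2\,\mathbb E_\Pi\sum_{v:\,p_v\le1/2}g(p_v).$$
Combine this with Lemma 5, using $|Y_v|\le|\tilde p_v-p_v|$ and Minkowski's inequality. For every key event $B$ of positive probability,
$$\mathbb E|Y|\mathbf 1_B\lesssim F\big(\min\{\Pr(B),\varepsilon\}\big),\qquad\|Y'\|_2\lesssim\mathbb E_\Pi\sum_{v:\,0<p_v\le1/2}p_v\sqrt{M_{p_v}(\varepsilon)}.\tag{15}$$

*Step 3: the part $Y'$.* By Cauchy–Schwarz, the last quantity in (15) is at most $\sqrt{F(\varepsilon)}$. It is also $\lesssim F(\varepsilon)/\sqrt\varepsilon$, because $M_p(\varepsilon)\ge\varepsilon\ln2$. By (14), $\mathbb EY'^2\lesssim\mathbb E\psi(W)$.

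*Step 4: the part $Y$.* Fix $\lambda>0$, and let $B=\{|Y|>\lambda\}$ and $u=\min\{\Pr(B),\varepsilon\}$. If $\Pr(B)>0$, then (13) and (15) give a universal $C_1\ge1$ with $\mathbb E|Y|\mathbf 1_B\le C_1\mathbb EW\mathbf 1_{B_u}$. Since $\Pr(B_u)\le\Pr(B)$,
$$\mathbb E(|Y|-\lambda)_+\le\mathbb E(C_1W-\lambda)\mathbf 1_{B_u}\le\mathbb E(C_1W-\lambda)_+ .$$
The outer inequality is trivial if $\Pr(B)=0$. Integrating it against $\psi''(\lambda)\,d\lambda$ yields $\mathbb E\psi(|Y|)\le\mathbb E\psi(C_1W)\le C_1^2\,\mathbb E\psi(W)$.

*Conclusion.* By convexity, $\psi(L_x-1)\le4\psi(|Y|+|Y'|)\le8\psi(|Y|)+4Y'^2$. Steps 3 and 4 give $\mathbb E\psi(L_x-1)\lesssim\mathrm{KL}(S_X\|S)$ for every $x$. Average over $x$. ∎

### B.4 Proof of Theorem 4(ii)

Let $\bar I=\mathbb E_\Pi I_\alpha(\vec p)\le\bar H$. By (11), the mean of $\alpha\ln S_X$ exceeds its null value by
$$J=\alpha\bar I+\varepsilon\bar H\ge\max\{\bar I,\varepsilon\bar H\}.$$
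Let $\zeta$ be the Riemann zeta function. The Taylor series of $\ln\Gamma(1-t)$ and the bound $1-\alpha^j\le j\varepsilon$ give
$$\ln\mathbb ES^{\alpha t}-\alpha t\,\mathbb E\ln S=\sum_{j\ge2}\frac{\zeta(j)(1-\alpha^j)}jt^j\le\zeta(2)\,\varepsilon\,\frac{t^2}{1-t}.$$
Hence $\mathbb E\sigma_t(S_X)\ge tJ-\zeta(2)\varepsilon t^2/(1-t)$. Put $y=J/(\zeta(2)\varepsilon)$. Taking $t=1-1/\sqrt{1+y}$ gives
$$\sup_t\mathbb E\sigma_t(S_X)\ge\zeta(2)\,\varepsilon\big(\sqrt{1+y}-1\big)^2=J\,\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}.$$
The fraction increases with $y$. The claim follows from $J\ge\bar I$ and $y\ge6\bar H/\pi^2$. ∎
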